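\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\OU}{\mathcal{P}}
\newcommand{\WW}{\mathfrak{W}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{A sharp gain of two derivatives\\ for the matrix normal Stein equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

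\begin{document}
\maketitle

\begin{abstract}
The regularity theorem of Gaunt, Ouimet and Richards bounds the derivatives of order $m$ of the solution of the matrix normal Stein equation by derivatives of order $m$ or $m-1$ of the test function. A supremum bound by derivatives of order $m-2$ is false outside the scalar case. We prove that this last derivative is gained in every $L^p$ norm, $p<\infty$, under every law whose score relative to the target has a finite mean norm $\JJ$. For $p\geq2$, the Stein factor is at most $\kappa\log(1+\JJ/\sqrt{m-1})+6p+19$. The bound controls the Hilbert--Schmidt norm and has no other dependence on the dimensions. Its order in $p$ is optimal, and so is the constant $\kappa$, which equals $2/\sqrt{\pi}$ for one derivative of the test function and $\sqrt2$ for a vector of derivatives. Two examples are given: (i) under small Gaussian perturbations of the origin, the largest variance of the Hessian of the solution, over test functions bounded by one, has exact order $\log(\nu d)$ for $\nu\times d$ matrices; (ii) the Wasserstein bound for the matrix $T$ distribution is reduced from order $(\nu d)^2/n$ to the optimal order $\nu d/n$.
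\end{abstract}

\section{Introduction}\label{sec:intro}

Stein's method \cite{Stein} compares a random variable $W$ with a standard normal variable $Z$ through a differential equation. In its second-order form, one solves $f_h''(x)-xf_h'(x)=h(x)-\EE[h(Z)]$ and evaluates both sides at $W$. Expanding the left-hand side produces expectations that involve derivatives of $f_h$. The fewer derivatives of $h$ are needed to control them, the stronger is the metric in which the approximation holds. On the real line, the solution gains as many derivatives as the order of the equation allows: $\|f_h^{(m)}\|_\infty\leq2\|h^{(m-2)}\|_\infty$ for all $m\geq3$; see Daly \cite{Daly} and, for a full account of the best constants, Gaunt \cite{Gaunt24}.

The multivariate theory, which goes back to Barbour \cite{Barbour} and G\"otze \cite{Gotze}, is less complete. A gain of one derivative was obtained in \cite{CM,Gaunt16}. Rai\v{c} \cite{Raic} showed that a gain of two is impossible in the supremum norm, already for a Lipschitz function on $\R^2$. The known pointwise substitutes are the log-Lipschitz estimates of Gallou\"et, Mijoule and Swan \cite{GMS} and, for the resolvent equation, the Schauder and Zygmund estimates of Cerrai and Lunardi \cite{CL}. None of these bounds the Hessian of $f_h$ when $h$ is merely bounded, or its third derivative when $h$ is merely Lipschitz.

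Gaunt, Ouimet and Richards \cite{GOR} built the corresponding framework for the matrix normal law $\gamma$ on $\R^{\nu\times d}$. Their Theorem~1 solves the Stein equation, their Theorem~2 gains at most one derivative, and their Remark~2 identifies the missing derivative as the reason for working with smooth Wasserstein distances. The framework has since been carried over to the Wishart law \cite{Wishart} and to the symmetric matrix normal law \cite{GO}. In the latter case the gain is again at most one derivative.

Harmonic analysis supplies the missing derivative when it is averaged under $\gamma$ itself. This is the content of Meyer's inequalities \cite{Meyer,Pisier}. Endpoint versions include the $L^\infty$ to $\mathrm{BMO}(\gamma)$ bounds of Mauceri and Meda \cite{MM} in fixed dimension, and the recent dimension-free weak type $(1,1)$ bound of Chen, Chewi, Lu and Zhang \cite{CCLZ}. For first-order Riesz transforms, there are also dimension-free bounds under Muckenhoupt-type weights \cite{Dahmani}. In Stein's method, however, derivatives are averaged under the law $\mu$ that is being approximated. Its density may vanish on open sets, and a change of measure from $\gamma$ to $\mu$ by H\"older's inequality costs at least the relative entropy, which is typically of order $\nu d$.

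Our aim is to obtain the gain of two derivatives under a general law $\mu$ and to determine what it costs. The cost turns out to be the logarithm of the mean norm of the relative score of $\mu$, and we find the best constant in front of this logarithm. The constants are explicit, and they are uniform in the dimensions and in the order of differentiation. To our knowledge, the result is also new for random vectors, that is, for $d=1$.

The proof combines two known ideas. Pisier \cite{Pisier} derived Meyer's inequalities from the Hilbert transform by rotating a pair of Gaussian vectors, and Iwaniec and Martin \cite{IM} reduced even singular integrals to the Beurling--Ahlfors transform by a complex method of rotations. We rotate a triple of Gaussian vectors, which transfers both the Hessian and the density of $\mu$ to the two-dimensional sphere. The new point is that the transferred density has a gradient of the same average size as the original one, so that the Sobolev inequality in dimension two can replace any weight condition. A logarithm of the Fisher information also arises, from a splitting of the semigroup in time, in the HSI inequality of Ledoux, Nourdin and Peccati \cite{LNP}.

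Two examples accompany the theory. Section~\ref{sec:gauss} treats Gaussian laws with an arbitrary center and a small scale, and shows that the oscillation of the Hessian has a genuine but very slow dependence on the dimensions. Section~\ref{sec:T} treats the matrix $T$ law. It confirms the belief expressed in \cite{GOR} that the Wasserstein bound obtained there is not optimal in $\nu$ and $d$, and it finds the correct order.

Notation is fixed in Section~\ref{sec:def}, the main results are stated in Section~\ref{sec:main}, and the examples follow in Section~\ref{sec:examples}. All proofs are in Section~\ref{sec:proofs}, apart from two technical lemmas that are proved in Appendix~\ref{app}.

\section{Definitions and notation}\label{sec:def}

Fix positive integers $\nu,d$ and positive definite matrices $\Psi\in\R^{\nu\times\nu}$ and $\Sigma\in\R^{d\times d}$. Put $N=\nu d$. The symbol $|\cdot|$ is the Euclidean (Frobenius, Hilbert--Schmidt) norm of a real or complex array, and $\|\cdot\|_2$ is the spectral norm. For an array-valued function $G$, the norms $\|G\|_\infty$ and $\|G\|_{L^p(\mu)}$ are those of $|G|$. We write $\nabla_{ij}=\partial/\partial X_{ij}$, and $D^mf$ for the array of all partial derivatives of order $m$. As in \cite{GOR}, $\mathrm{Lip}_r$ consists of the functions whose partial derivatives of order $r$ are Lipschitz. The class $\mathcal{G}$ of real Borel functions of at most polynomial growth contains all the test functions of \cite{GOR}.

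Let $\mathfrak{Z}$ be a $\nu\times d$ matrix of independent standard normal variables. The law of $\Psi^{1/2}\mathfrak{Z}\Sigma^{1/2}$ is $\gamma=\mathcal{N}_{\nu\times d}(0,\Psi\otimes\Sigma)$. The matrix normal Stein equation is
\begin{equation}\label{eq:stein}
\mathcal{A}f(X):=\tr\{\Sigma\nabla^\top\Psi\nabla f(X)\}-\tr\{X^\top\nabla f(X)\}=h(X)-\gamma(h),
\end{equation}
where $\gamma(h)=\int h\,\rd\gamma$. Its semigroup solution is
\begin{equation}\label{eq:fh}
f_h=-\int_0^\infty\{\OU_th-\gamma(h)\}\,\rd t,\qquad
\OU_th(X)=\EE\big[h\big(e^{-t}X+\sqrt{1-e^{-2t}}\,\Psi^{1/2}\mathfrak{Z}\Sigma^{1/2}\big)\big].
\end{equation}

The \emph{whitened coordinates} $x\in\R^N$ of $X$ are the entries of $\Psi^{-1/2}X\Sigma^{-1/2}$. In these coordinates, $\gamma$ is the standard normal law, with density $\phi_N$. We denote by $\HH u$ the Hessian of $u$ in whitened coordinates, taken componentwise if $u$ is vector-valued. By the chain rule,
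\begin{equation}\label{eq:chain}
|D^2u|\leq\|\Psi^{-1}\|_2\|\Sigma^{-1}\|_2\,|\HH u|,\qquad
|\nabla_{ij}\nabla_{i'j'}u|\leq c_{ij}c_{i'j'}|\HH u|,\qquad
c_{ij}=\sqrt{(\Psi^{-1})_{ii}(\Sigma^{-1})_{jj}}.
\end{equation}
An \emph{operator of type $(k,q)$} is a $q$-tuple $\Lambda$ of differential operators with constant real coefficients, each homogeneous of order $k\geq0$. The main examples are a single partial derivative of order $k$, for which $q=1$, and $\Lambda=D^k$. Derivatives are taken in the sense of distributions.

Let $\mu$ be a law with density $\rho$ with respect to $\gamma$. If $\rho$ has locally bounded variation, define, in whitened coordinates,
\[
\JJ(\mu)=\int_{\R^N}\phi_N\,\rd|D\rho|,\qquad
\mathcal{L}_k(\mu)=\log\Big(1+\frac{\JJ(\mu)}{\sqrt{k+1}}\Big).
\]
For all other laws, set $\JJ(\mu)=\infty$. If $\rho$ is positive and smooth and $\WW\sim\mu$, then, in the original coordinates,
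\[
\JJ(\mu)=\EE\big[|\Psi^{1/2}\{\nabla\log\rho(\WW)\}\Sigma^{1/2}|\big]\leq\mathcal{I}(\mu)^{1/2},\qquad
\mathcal{I}(\mu)=\EE\big[|\Psi^{1/2}\{\nabla\log\rho(\WW)\}\Sigma^{1/2}|^2\big].
\]
Here $\mathcal{I}(\mu)$ is the relative Fisher information. The quantity $\JJ$ is also finite for many discontinuous densities, such as the uniform density on a convex body.

\section{Main results}\label{sec:main}

Set
\[
\kappa_1=\frac{2}{\sqrt\pi},\qquad\kappa_q=\sqrt2\quad(q\geq2).
\]
The first theorem controls $k+2$ derivatives of $f_h$ by $k$ derivatives of $h$.

\begin{theorem}[Gain of two derivatives]\label{thm:main}
For every $h\in\mathcal{G}$, the function $f_h$ in \eqref{eq:fh} is defined at every point and solves \eqref{eq:stein} in the sense of distributions. Suppose that $\|\Lambda h\|_\infty\leq1$ for an operator $\Lambda$ of type $(k,q)$. Then $\HH\Lambda f_h$ is a function in $L^2(\gamma)$. For every random matrix $\WW$ whose law $\mu$ satisfies $\JJ(\mu)<\infty$, and every $p\geq2$,
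\begin{equation}\label{eq:main}
\EE\Big[\big\{|\HH\Lambda f_h(\WW)|-\kappa_q\mathcal{L}_k(\mu)-4\big\}_+^p\Big]\leq5\,(6p)^p.
\end{equation}
In particular, for all $p\geq2$ and $\lambda\geq2$,
\begin{gather}
\|\HH\Lambda f_h\|_{L^p(\mu)}\leq\kappa_q\log\Big(1+\frac{\JJ(\mu)}{\sqrt{k+1}}\Big)+6p+19,\label{eq:Lp}\\
\PP\big(|\HH\Lambda f_h(\WW)|>\kappa_q\mathcal{L}_k(\mu)+4+17\lambda\big)\leq5e^{-\lambda}.\label{eq:tail}
\end{gather}
\end{theorem}

Combining \eqref{eq:Lp} with \eqref{eq:chain} gives bounds in the format of \cite[Theorem~2]{GOR}.

\begin{corollary}[Matrix normal Stein factors]\label{cor:factors}
Let $m\geq2$. Assume that $h$ is bounded and Borel if $m=2$, and that $h\in\mathrm{Lip}_{m-3}$ if $m\geq3$. If $\JJ(\mu)<\infty$ and $p\geq2$, then
\[
\Big\|\Big(\prod_{\ell=1}^m\nabla_{i_\ell j_\ell}\Big)f_h\Big\|_{L^p(\mu)}
\leq\Big\{\frac{2}{\sqrt\pi}\mathcal{L}_{m-2}(\mu)+6p+19\Big\}
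\min_{a\neq b}\Big\{c_{i_aj_a}c_{i_bj_b}\Big\|\Big(\prod_{\ell\neq a,b}\nabla_{i_\ell j_\ell}\Big)h\Big\|_\infty\Big\}
\]
and
\[
\|D^mf_h\|_{L^p(\mu)}\leq\big\{\sqrt2\,\mathcal{L}_{m-2}(\mu)+6p+19\big\}\,\|\Psi^{-1}\|_2\|\Sigma^{-1}\|_2\,\|D^{m-2}h\|_\infty.
\]
\end{corollary}

Thus the whole Hessian of $f_h$ is controlled for the test functions of the total variation distance, and the whole third derivative is controlled for those of the Wasserstein distance. For bounded H\"older and for Lipschitz test functions, \cite[Theorem~2]{GOR} reaches the first and the second derivative, respectively.

To state the sense in which Theorem~\ref{thm:main} is optimal, define the best Stein factor by
\[
K_p(\mu,\Lambda)=\sup\big\{\|\HH\Lambda f_h\|_{L^p(\mu)}:h\in\mathcal{G},\ \|\Lambda h\|_\infty\leq1\big\},\qquad p\geq1.
\]

\begin{theorem}[Optimality]\label{thm:opt}
Let $\Psi=I_\nu$ and $\Sigma=I_d$, and let $\mu_s$ be the law of $s\mathfrak{Z}$ for $0<s<1$, so that $\JJ(\mu_s)\to\infty$ as $s\downarrow0$.
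\begin{enumerate}
\item[(i)] There are numbers $\beta_N>0$, $N\geq2$, with $\beta_N\to2/\sqrt\pi$ as $N\to\infty$, such that, for all $k\geq0$ and $p\geq1$,
\[
\liminf_{s\downarrow0}\frac{K_p(\mu_s,\nabla_{11}^k)}{\mathcal{L}_k(\mu_s)}\geq\beta_N.
\]
\item[(ii)] Let $k\geq1$ and $\varepsilon>0$. For all large $N$, there is an operator $\Lambda$ of type $(k,q)$, for some $q$, such that $\liminf_{s\downarrow0}K_p(\mu_s,\Lambda)/\mathcal{L}_k(\mu_s)\geq\sqrt2-\varepsilon$ for all $p\geq1$.
\item[(iii)] If $N\geq2$, then $K_p(\gamma,\nabla_{11}^k)\geq(p-k)/7$ for all $k\geq0$ and $p\geq1$.
\end{enumerate}
\end{theorem}

Hence neither $2/\sqrt\pi$ nor $\sqrt2$ can be lowered in a bound that holds in all dimensions (and, for $\sqrt2$, for all $q$). This remains so even if $6p+19$ is replaced by an arbitrary function of $(p,k,N)$. Part (iii) shows that linear growth in $p$ is necessary, so the supremum bounds of \cite{GOR}, which remain the appropriate ones for a gain of at most one derivative, have no analog here. We do not claim that the numbers $6$ and $19$ are optimal.

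\begin{remark}[Comparison with a change of measure]
Suppose that the whitened entries of $\WW$ are independent copies of a fixed random variable that is not standard normal and has finite relative Fisher information. Then $\JJ(\mu)=O(\sqrt N)$, and \eqref{eq:Lp} is $O(\log N)$ for fixed $p$. Estimates under $\gamma$ give instead $K_p(\mu,\Lambda)\leq K_{pr}(\gamma,\Lambda)\|\rho\|_{L^{r'}(\gamma)}^{1/p}$, where $1/r+1/r'=1$. By Jensen's inequality, $\|\rho\|_{L^{r'}(\gamma)}\geq e^{\mathcal{H}/r}$, where $\mathcal{H}$ is the relative entropy of $\mu$. In view of Theorem~\ref{thm:opt}(iii), that route gives at best the order $\mathcal{H}$, which here is proportional to $N$.
\end{remark}

\begin{remark}[Laws without a density]
Some regularity of $\mu$ is needed in Theorem~\ref{thm:main}, because $\HH\Lambda f_h$ is defined only almost everywhere. For an arbitrary law with a finite first moment, the theorem applies after the usual smoothing of the test function. Indeed, $\HH\Lambda f_{\OU_th}=e^{-(k+2)t}\OU_t(\HH\Lambda f_h)$. By Jensen's inequality, $\|\HH\Lambda f_{\OU_th}\|_{L^p(\mu)}$ therefore obeys \eqref{eq:Lp} with $\JJ(\mu)$ replaced by the finite quantity $\JJ(\mu\OU_t)$.
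\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Example 1: Local oscillation under matrix normal laws}\label{sec:gauss}

A natural replacement for a supremum bound is a bound on the mean oscillation around each point, uniformly over small scales. Such BMO estimates can be free of the dimension for first-order Riesz transforms; see Junge and Mei \cite{JM}. The next result shows that this is not so for the Hessian of $f_h$ under Gaussian averages, and it identifies the exact growth.

\begin{proposition}[Gaussian mean oscillation]\label{prop:osc}
Let $M\in\R^{\nu\times d}$ and $0<s\leq1$. Let $\WW,\WW'$ be independent with law $\mathcal{N}_{\nu\times d}(M,s^2\Psi\otimes\Sigma)$. There is a universal constant $C$ such that, for $h$ and $\Lambda$ as in Theorem~\ref{thm:main} and all $p\geq2$,
\begin{equation}\label{eq:osc}
\big(\EE[|\HH\Lambda f_h(\WW)-\HH\Lambda f_h(\WW')|^p]\big)^{1/p}
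\leq C\Big\{p+\sqrt{p\log\big(2+k+\nu d+s|\Psi^{-1/2}M\Sigma^{-1/2}|\big)}\Big\}.
\end{equation}
Conversely, let $\Psi=I_\nu$, $\Sigma=I_d$, $M=0$, $s^2\leq1/2$ and $\nu d\geq2$. Then there is a Borel function $h$ with $|h|\leq1$ such that
\begin{equation}\label{eq:osclower}
\Var\{\nabla_{11}^2f_h(\WW)\}\geq\frac1{121}\Big\lfloor\log_{256}\frac{\nu d-1}{128}\Big\rfloor.
\end{equation}
\end{proposition}

For $M=0$, the largest variance of the Hessian over $|h|\leq1$ is therefore of exact order $\log(\nu d)$ as $\nu d\to\infty$, uniformly in $s^2\leq1/2$. In particular, the Stein factor $K_2(\mu,\mathrm{id})$ is bounded in the dimensions for $\mu=\gamma$, but is unbounded as soon as the covariance of $\gamma$ is halved.

\subsection{Example 2: The centered matrix $T$ distribution}\label{sec:T}

For real $n>2$, put $a=n+\nu+d-1$. Let $\tau_n$ be the law with density proportional to
\[
\det\big(I_\nu+n^{-1}\Psi^{-1}X\Sigma^{-1}X^\top\big)^{-a/2}.
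\]
Let $d_{\mathrm W}$ be the Wasserstein distance associated with the Frobenius norm. Proposition~4 of \cite{GOR} states that $d_{\mathrm W}(\tau_n,\gamma)\leq10(\nu d)^2\{n(n-2)\}^{-1/2}\|\Psi\|_2^{1/2}\|\Sigma\|_2^{1/2}$. Estimating $\JJ(\tau_n)$ makes Corollary~\ref{cor:factors} explicit for this law, and it also improves that bound.

\begin{proposition}[Score and Wasserstein bounds for the matrix $T$ law]\label{prop:T}
For all $n>2$,
\begin{equation}\label{eq:T}
\frac{d_{\mathrm W}(\tau_n,\gamma)}{\|\Psi\|_2^{1/2}\|\Sigma\|_2^{1/2}}\leq\JJ(\tau_n)
\leq\Big\{\frac{\nu d\,(\nu d+\nu+d+7)}{(n-2)(n+\nu+d-1)}\Big\}^{1/2}\leq\frac{\sqrt{10}\,\nu d}{\sqrt{n(n-2)}}.
\end{equation}
Moreover, there is a universal constant $c>0$ such that, for $\Psi=I_\nu$, $\Sigma=I_d$ and all $\nu,d$,
\[
\liminf_{n\to\infty}n\,d_{\mathrm W}(\tau_n,\gamma)\geq c\,\nu d.
\]
\end{proposition}

\begin{remark}
By \eqref{eq:T}, the term $\mathcal{L}_{m-2}(\tau_n)$ in Corollary~\ref{cor:factors} is bounded by a universal constant when $n\geq\nu d+2$, and it is at most logarithmic in $\nu d$ for all $n\geq3$. The first inequality in \eqref{eq:T} is the standard comparison of scores and needs only the first-order factor of \cite{GOR}. The improvement over \cite[Proposition~4]{GOR} comes from keeping the cancellation between the two terms of the relative score.
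\end{remark}

\section{Proofs}\label{sec:proofs}

We work in whitened coordinates throughout. Then $\mathcal{A}=\Delta-x\cdot\nabla$ and $\HH=\nabla^2$, and an operator of type $(k,q)$ keeps its type. The letters $Z,Z_0,Z_1,Z_2$ denote independent standard normal vectors in $\R^N$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
After a reduction in Step~1, we treat the large scales in Step~2 and the small scales in Step~3, both for smooth data. Step~4 removes the smoothness assumption.

{\bf Step 1: Reduction.}
If $h\in\mathcal{G}$, then $\OU_1h$ is smooth and its gradient has polynomial growth. Compare the values of $\OU_1h$ at $e^{-t}x+\sqrt{1-e^{-2t}}Z$ and at $Z$. These points are at distance at most $e^{-t}(|x|+|Z|)$. Together with the trivial bound for times below $1$, this gives
\begin{equation}\label{eq:decay}
|\OU_th(x)-\gamma(h)|\leq Ce^{-t}(1+|x|)^r,\qquad t>0,
\end{equation}
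where $C$ and $r$ depend only on $N$ and on the growth bound for $h$. So \eqref{eq:fh} converges. We have $\mathcal{A}\int_\varepsilon^T\OU_th\,\rd t=\OU_Th-\OU_\varepsilon h$. Since $\OU_\varepsilon h\to h$ and $\OU_Th\to\gamma(h)$ in $L^1_{\mathrm{loc}}$, equation \eqref{eq:stein} follows.

Put $g=\Lambda h$, so that $g:\R^N\to\R^q$ and $|g|\leq1$. Since $\Lambda\OU_th=e^{-kt}\OU_tg$, the distribution $\Lambda f_h$ differs by a constant from
\[
u_g=-\int_0^\infty e^{-kt}\{\OU_tg-\gamma(g)\}\,\rd t.
\]
It remains to estimate $\nabla^2u_g$ for an arbitrary Borel function $g$ with $|g|\leq1$.

Until Step~4, assume that $g$ is smooth with bounded derivatives. Define
\[
A_\theta(x)=\EE\big[(ZZ^\top-I_N)\otimes g(x\cos\theta+Z\sin\theta)\big].
\]
With $e^{-t}=\cos\theta$, Gaussian integration by parts gives $\nabla^2\OU_tg=\cot^2\theta\,A_\theta$, and also $A_\theta=O(\theta^2)$ uniformly in $x$. Since $\rd t=\tan\theta\,\rd\theta$,
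\[
\nabla^2u_g=-\int_0^{\pi/2}\frac{\cos^{k+1}\theta}{\sin\theta}A_\theta\,\rd\theta.
\]
Choose $\delta=1/[8\{\sqrt{k+1}+\JJ(\mu)\}]\leq1/8$, and write $\nabla^2u_g=-S-R+R_0$, where
\begin{equation}\label{eq:split}
S=\int_0^\delta\frac{A_\theta}{\sin\theta}\,\rd\theta,\qquad
R=\int_\delta^{\pi/2}\frac{\cos^{k+1}\theta}{\sin\theta}A_\theta\,\rd\theta,\qquad
R_0=\int_0^\delta\frac{1-\cos^{k+1}\theta}{\sin\theta}A_\theta\,\rd\theta.
\end{equation}

{\bf Step 2: Pointwise bounds for $R$ and $R_0$.}
We first claim that $|A_\theta|\leq\kappa_q$. Let $B$ be a real symmetric matrix with $|B|=1$. If $q=1$, then Lemma~\ref{lem:quad} gives $|\langle B,A_\theta\rangle|\leq\EE[|Z^\top BZ-\tr B|]\leq2/\sqrt\pi$. In general, $Z^\top BZ$ has variance $2$. By the Cauchy--Schwarz inequality, the $j$th component of $A_\theta(x)$ has squared norm at most $2\,\EE[g_j(x\cos\theta+Z\sin\theta)^2]$. Summing over $j$ proves the claim.

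Since $1-\cos^{k+1}\theta\leq(k+1)(1-\cos\theta)$,
\begin{equation}\label{eq:R0}
|R_0|\leq\kappa_q(k+1)\int_0^\delta\tan(\theta/2)\,\rd\theta\leq\kappa_q\frac{(k+1)\delta^2}{2}\leq\frac{\kappa_q}{128}.
\end{equation}
Next, let $b=(k+1)^{-1/2}\geq\sin\delta$. Substituting $y=\sin\theta$ and splitting the integral at $b$, we get
\[
\frac{|R|}{\kappa_q}\leq\int_{\sin\delta}^1(1-y^2)^{k/2}\frac{\rd y}{y}
\leq\log\frac{b}{\sin\delta}+(k+1)\int_b^1y(1-y^2)^{k/2}\,\rd y
\leq\log\frac{b}{\sin\delta}+e^{-1/2}.
\]
Here $\log(b/\delta)=\mathcal{L}_k(\mu)+\log8$ and $\delta/\sin\delta\leq1.003$. Therefore
\begin{equation}\label{eq:large}
|R|+|R_0|\leq\kappa_q\{\mathcal{L}_k(\mu)+2.7\}\leq\kappa_q\mathcal{L}_k(\mu)+4.
\end{equation}

{\bf Step 3: Transfer of $S$ to the sphere.}
We show that
\begin{equation}\label{eq:small}
\int|S|^p\,\rd\mu\leq5\,(6p)^p,\qquad p\geq2.
\end{equation}
Parametrize $\Sph\subset\R^3$ by $\omega(\theta,\varphi)=(\cos\theta,\sin\theta\cos\varphi,\sin\theta\sin\varphi)^\top$, and let $e_0=(1,0,0)^\top$. For a smooth function $G:\Sph\to\R^q$ and $O\in\mathrm{SO}(3)$, put
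\begin{equation}\label{eq:Tdef}
TG(O)=\frac1{2\pi}\int_0^\delta\Big\{\int_0^{2\pi}e^{-2\ii\varphi}G(O\omega(\theta,\varphi))\,\rd\varphi\Big\}\frac{\rd\theta}{\sin\theta}\in\C^q.
\end{equation}
The inner integral is bounded by a constant times $\theta$ times the Lipschitz constant of $G$. This shows that the outer integral converges, and it justifies the use of Fubini's theorem below. Multiplying $O$ on the right by a rotation that fixes $e_0$ multiplies $TG(O)$ by a number of modulus one. Hence $\mathcal{T}G(Oe_0)=|TG(O)|$ defines a function $\mathcal{T}G$ on $\Sph$.

For $V\in\R^{N\times3}$, let $g_V(\omega)=g(V\omega)$ and $F(V)=Tg_V(I_3)$. Then
\begin{equation}\label{eq:equiv}
|F(VO)|=\mathcal{T}g_V(Oe_0).
\end{equation}
Let $\zeta=Z_1+\ii Z_2$. For fixed $\varphi$, we have $e^{-\ii\varphi}\zeta=Y+\ii Y'$, where $Y=Z_1\cos\varphi+Z_2\sin\varphi$ and $Y'$ are independent standard normal vectors. Thus $\EE[e^{-2\ii\varphi}\zeta\zeta^\top\mid Y]=YY^\top-I_N$. The matrix with columns $x,Z_1,Z_2$ maps $\omega(\theta,\varphi)$ to $x\cos\theta+Y\sin\theta$. It follows that
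\[
S(x)=\EE\big[\zeta\zeta^\top\otimes F(x,Z_1,Z_2)\big].
\]
If $B$ is real symmetric with $|B|=1$, then diagonalizing $B$ gives $\EE[|\zeta^\top B\zeta|^2]=8$. Apply the Cauchy--Schwarz inequality to each of the $q$ components, which are real symmetric matrices, and sum. Then apply Jensen's inequality. The result is
\[
|S(x)|^p\leq\big(8\,\EE[|F(x,Z_1,Z_2)|^2]\big)^{p/2}\leq8^{p/2}\,\EE[|F(x,Z_1,Z_2)|^p].
\]

Now let $w\geq0$ be smooth and compactly supported on $\R^N$. Let $V=(Z_0,Z_1,Z_2)$ and $w_V(\omega)=w(V\omega)$. For every $O\in\mathrm{SO}(3)$, the matrix $VO$ has the same law as $V$. Averaging over $O$ and using \eqref{eq:equiv}, with $\sigma$ denoting surface area, we obtain
\[
\int|S|^pw\,\rd\gamma\leq8^{p/2}\,\EE[|F(V)|^pw(Ve_0)]
=\frac{8^{p/2}}{4\pi}\,\EE\int_{\Sph}(\mathcal{T}g_V)^p\,w_V\,\rd\sigma.
\]
By the same invariance, for every $\omega\in\Sph$ we have $\EE[w_V(\omega)]=\gamma(w)$ and
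\[
\EE[|\nabla_{\Sph}w_V(\omega)|]=\EE\Big[\big\{(\nabla w(Z_0)\cdot Z_1)^2+(\nabla w(Z_0)\cdot Z_2)^2\big\}^{1/2}\Big]=\sqrt{\pi/2}\;\gamma(|\nabla w|).
\]
We apply Lemma~\ref{lem:sphere} for each value of $V$. Since $2.1\sqrt8<6$, this gives
\begin{equation}\label{eq:weighted}
\int|S|^pw\,\rd\gamma\leq4.1\,(6p)^p\big\{\gamma(w)+\delta\sqrt{\pi/2}\;\gamma(|\nabla w|)\big\}.
\end{equation}
Multiply $\rho=\rd\mu/\rd\gamma$ by cutoff functions whose gradients tend uniformly to zero, and then mollify. This produces functions $w_j$ as above with $w_j\to\rho$ in $L^1(\gamma)$ and $\limsup_j\gamma(|\nabla w_j|)\leq\JJ(\mu)$. Since $S$ is bounded, we may pass to the limit in \eqref{eq:weighted}. As $\delta\JJ(\mu)\leq1/8$ and $4.1(1+\sqrt{\pi/2}/8)<5$, we obtain \eqref{eq:small}. Together, \eqref{eq:large} and \eqref{eq:small} prove \eqref{eq:main} for smooth $g$.

{\bf Step 4: General $g$.}
Let $g_j$ be mollifications of $g$, so that $|g_j|\leq1$ and $g_j\to g$ almost everywhere. By \eqref{eq:decay} and dominated convergence, $u_{g_j}\to u_g$ in $L^1_{\mathrm{loc}}$. The smooth case with $\mu=\gamma$ shows that $(\nabla^2u_{g_j})$ is bounded in $L^2(\gamma)$. Hence $\nabla^2u_g\in L^2(\gamma)$, and $\nabla^2u_{g_j}\to\nabla^2u_g$ weakly in that space. The functional
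\[
G\longmapsto\int\{|G|-\kappa_q\mathcal{L}_k(\mu)-4\}_+^p\,\rd\mu
\]
is convex. It is lower semicontinuous on $L^2(\gamma)$ by Fatou's lemma, because $\mu\ll\gamma$. It is therefore weakly lower semicontinuous, and \eqref{eq:main} follows.

Finally, $6p(5^{1/p}-1)\leq12(\sqrt5-1)<15$ for $p\geq2$, which gives \eqref{eq:Lp}. Markov's inequality with $p=\lambda$ gives \eqref{eq:tail}, since $6e<17$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:opt}]
The relative score of $\mu_s$ is $(1-s^{-2})x$. Hence $\JJ(\mu_s)=(s^{-1}-s)\EE[|Z|]$, and $\mathcal{L}_k(\mu_s)=\log(1/s)+O(1)$ as $s\downarrow0$ for fixed $N$ and $k$.

Let $g$ be homogeneous of degree zero with $|g|\leq1$, and put $\Gamma=\EE[(ZZ^\top-I_N)\otimes g(Z)]$. The vector $e^{-t}sZ_0+\sqrt{1-e^{-2t}}Z$ is normal with covariance $\{1-(1-s^2)e^{-2t}\}I_N$. Gaussian integration by parts and homogeneity therefore give
\[
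\EE[\nabla^2\OU_tg(sZ)]=\frac{e^{-2t}}{1-(1-s^2)e^{-2t}}\,\Gamma.
\]
We may integrate this identity in $t$, by moving both derivatives onto the density of $\mu_s$ and using \eqref{eq:decay}. With $v=e^{-2t}$, this yields
\[
\EE[\nabla^2u_g(sZ)]=-\frac{\Gamma}{2}\int_0^1\frac{v^{k/2}\,\rd v}{1-(1-s^2)v}.
\]
For $k=0$, the integral equals $2\log(1/s)/(1-s^2)$. For general $k$, it is smaller by at most $k$, because $1-v^{k/2}\leq k(1-v)$. Consequently,
\begin{equation}\label{eq:lower}
\|\nabla^2u_g\|_{L^1(\mu_s)}\geq|\Gamma|\,\{\log(1/s)-k/2\}.
\end{equation}

(i) Every bounded Borel function $g$ equals $\partial_1^kh$ for some $h\in\mathcal{G}$, obtained by integrating $k$ times in $x_1$. Let $r=\lfloor N/2\rfloor$ and take $g=\operatorname{sign}Q_r$, where
\[
Q_r(x)=(2r)^{-1/2}(x_1^2+\dots+x_r^2-x_{r+1}^2-\dots-x_{2r}^2).
\]
The matrix of $Q_r$ has trace zero and norm one, so $|\Gamma|\geq\beta_N:=\EE[|Q_r(Z)|]>0$. The variable $Q_r(Z)$ has variance $2$ and is asymptotically normal, so $\beta_N\to2/\sqrt\pi$. The assertion follows from \eqref{eq:lower}.

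(ii) Let $N\geq r+r^2$ and $x'=(x_1,\dots,x_r)^\top$. Take $g(x)=x'x'^\top/|x'|^2$, viewed as a vector with $q=r^2$ components, so that $|g|=1$. Then $g=\Lambda h$ for
\[
\Lambda=(\partial_{r+j}^k)_{1\leq j\leq q},\qquad h(x)=\frac1{k!}\sum_{j=1}^qx_{r+j}^k\,g_j(x).
\]
A uniform unit vector $U\in\R^r$ satisfies $\EE[U_aU_bU_cU_e]=(\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc})/\{r(r+2)\}$. It follows that $\Gamma$ is $2/(r+2)$ times the orthogonal projection onto the symmetric $r\times r$ matrices of trace zero. This space has dimension $(r-1)(r+2)/2$, so $|\Gamma|^2=2(r-1)/(r+2)$. Take $r$ large and use \eqref{eq:lower}.

(iii) Take $g=\operatorname{sign}Q_1$, for which $|\Gamma|\geq\EE[|Q_1(Z)|]=2\sqrt2/\pi$. The function $\nabla^2u_g$ depends only on $(x_1,x_2)$, and the corresponding marginal of $\mu_s$ has density at most $s^{-2}$ with respect to that of $\gamma$. With $s=e^{-p/2}$ and $p>k$, inequality \eqref{eq:lower} gives
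\[
\|\nabla^2u_g\|_{L^p(\gamma)}\geq s^{2/p}\|\nabla^2u_g\|_{L^p(\mu_s)}\geq\frac{\sqrt2}{e\pi}(p-k)\geq\frac{p-k}{7}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:osc}]
We write $M$ also for the whitened center, so that $W=M+sZ$ represents $\WW$. Let $\mu$ be its law. The relative score at $W$ is $M+(s-s^{-1})Z$, and hence $s\JJ(\mu)\leq s|M|+\sqrt N$.

The lower semicontinuity argument in Step~4 of the proof of Theorem~\ref{thm:main} also applies to the functional $G\mapsto\EE[|G(W)-G(W')|^p]$. So we may assume that $g=\Lambda h$ is smooth with bounded derivatives, and use \eqref{eq:split}. By \eqref{eq:R0} and \eqref{eq:small}, the terms $R_0$ and $S$ contribute at most $Cp$ to \eqref{eq:osc}.

To treat $R$, put $R^{(v)}(x)=\EE[R(x+\sqrt vZ)]$ for $0\leq v\leq1$. We have $R=\int_{t_0}^\infty e^{-kt}\nabla^2\OU_tg\,\rd t$ with $e^{-t_0}=\cos\delta$, and
\[
\EE[\OU_tg(x+\sqrt vZ)]=\EE[g(e^{-t}x+\varsigma Z)],\qquad\varsigma^2=y+v(1-y)\geq\frac{y+v}{2},\qquad y=1-e^{-2t}.
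\]
By Bessel's inequality for the Hermite polynomials of degree three, the third derivative in $x$ of this function has norm at most $\sqrt6\,e^{-3t}\varsigma^{-3}$. Therefore
\[
|\nabla R^{(v)}|\leq\sqrt{12}\int_{\sin^2\delta}^\infty(y+v)^{-3/2}\,\rd y=\Big(\frac{48}{\sin^2\delta+v}\Big)^{1/2}.
\]
Let $(B_v)$ be a standard Brownian motion in $\R^N$. The process $\xi_v=R^{(s^2-v)}(M+B_v)-\EE[R(W)]$, $0\leq v\leq s^2$, is a martingale that starts at zero and has integrand $\nabla R^{(s^2-v)}(M+B_v)$. It\^o's formula for $|\xi_v|^p$ and H\"older's inequality give
\[
\big(\EE[|\xi_{s^2}|^p]\big)^{2/p}\leq(p-1)\int_0^{s^2}\|\nabla R^{(v)}\|_\infty^2\,\rd v\leq48p\log\Big(1+\frac{s^2}{\sin^2\delta}\Big).
\]
Since $\xi_{s^2}$ has the law of $R(W)-\EE[R(W)]$ and $s/\delta\leq8(\sqrt{k+1}+s|M|+\sqrt N)$, this proves \eqref{eq:osc}.

We turn to \eqref{eq:osclower}. Let $L$ be the integer part appearing there; we may assume that $L\geq1$. Write $x=(x_1,x')$ with $x'\in\R^{N-1}$, and let $c=1-s^2\geq1/2$. For $1\leq j\leq L$, put
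\[
\lambda_j=\frac{4^j}{s},\qquad
E_j=\Big\{x':\frac c2\,16^{-j}<\frac{|x'|^2}{(N-1)s^2}-1\leq8c\,16^{-j}\Big\}.
\]
The shells $E_j$ are disjoint, so $h(x)=\sum_{j=1}^L\cos(\lambda_jx_1)\ind_{E_j}(x')$ satisfies $|h|\leq1$. The semigroup factorizes over $x_1$ and $x'$. With $Z'$ standard normal in $\R^{N-1}$, it follows from \eqref{eq:fh} that
\[
\partial_1^2f_h(x)=\sum_{j=1}^L\int_0^{\pi/2}\cos(\lambda_jx_1\cos\theta)\,\PP(x'\cos\theta+Z'\sin\theta\in E_j)\,m_j(\rd\theta),
\]
where $m_j(\rd\theta)=\lambda_j^2\sin\theta\cos\theta\,e^{-\lambda_j^2\sin^2\theta/2}\,\rd\theta$. Let $\Phi=\sum_{\ell=1}^L\cos(\lambda_\ell W_1)$ and $q_j(\theta)=\PP\{(s^2+c\sin^2\theta)^{1/2}Z'\in E_j\}$. The coordinates of $W$ are independent, so
\begin{equation}\label{eq:cov}
\Cov\{\partial_1^2f_h(W),\Phi\}=\sum_{j,\ell=1}^L\int_0^{\pi/2}\Cov\{\cos(\lambda_jW_1\cos\theta),\cos(\lambda_\ell W_1)\}\,q_j(\theta)\,m_j(\rd\theta).
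\end{equation}
Every integrand is nonnegative, because for $\alpha,\beta\geq0$,
\begin{equation}\label{eq:coscov}
\Cov\{\cos(\alpha W_1),\cos(\beta W_1)\}=\tfrac12e^{-s^2(\alpha-\beta)^2/2}\big(1-e^{-s^2\alpha\beta}\big)^2.
\end{equation}

We keep in \eqref{eq:cov} only the terms $\ell=j$ and the angles with $1\leq\lambda_j\sin\theta\leq2$. These angles have $m_j$-measure $e^{-1/2}-e^{-2}>0.47$. For them, $s\lambda_j(1-\cos\theta)\leq4s/\lambda_j\leq1/2$ and $s^2\lambda_j^2\cos\theta\geq8$, so the covariance in \eqref{eq:cov} exceeds $0.4$. For the same angles, the variable
\[
\frac{(s^2+c\sin^2\theta)|Z'|^2}{(N-1)s^2}-1
\]
has its mean in $[c\,16^{-j},4c\,16^{-j}]$ and has variance at most $4/(N-1)$. Chebyshev's inequality gives $q_j(\theta)\geq1-64\cdot256^j/(N-1)\geq1/2$. Hence \eqref{eq:cov} is at least $L/11$. On the other hand, \eqref{eq:coscov} gives $\Var(\Phi)\leq\frac12\sum_{j,\ell}e^{-(4^j-4^\ell)^2/2}\leq L$. By the Cauchy--Schwarz inequality, $\Var\{\partial_1^2f_h(W)\}\geq L/121$.
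\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:T}]
Let $\mathfrak{Y}$ be the whitened matrix $T$ variable, and let $\rho_n$ be its density with respect to the standard normal law. By transposition, we may assume that $\nu\leq d$. We have
\[
\nabla\log\rho_n(Y)=Y-a(nI_\nu+YY^\top)^{-1}Y.
\]
Put $\mathfrak{V}=\mathfrak{Y}\mathfrak{Y}^\top(nI_\nu+\mathfrak{Y}\mathfrak{Y}^\top)^{-1}$. Then
\begin{equation}\label{eq:Iexp}
\mathcal{I}(\tau_n)=\EE[|\mathfrak{Y}|^2]-2a\,\EE[\tr\,\mathfrak{V}]+\frac{a^2}{n}\,\EE[\tr(\mathfrak{V}-\mathfrak{V}^2)],
\end{equation}
and $\EE[|\mathfrak{Y}|^2]=\nu dn/(n-2)$ by \cite[Lemma~2]{GOR}.

The matrix $\mathfrak{Y}\mathfrak{Y}^\top/n$ has density proportional to $\det(B)^{(d-\nu-1)/2}\det(I_\nu+B)^{-a/2}$ on the positive definite cone. So $\mathfrak{V}$ has the matrix beta law with parameters $d/2$ and $(a-d)/2$. Its zonal moments are $\EE[C_\pi(\mathfrak{V})]=C_\pi(I_\nu)\,(d/2)_\pi/(a/2)_\pi$ for every partition $\pi$ \cite[Theorem~7.2.10]{Muirhead}. We use $\tr B=C_{(1)}(B)$ and $\tr(B^2)=C_{(2)}(B)-C_{(1,1)}(B)/2$, together with $C_{(2)}(I_\nu)=\nu(\nu+2)/3$ and $C_{(1,1)}(I_\nu)=2\nu(\nu-1)/3$. This gives $\EE[\tr\,\mathfrak{V}]=\nu d/a$ and
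\[
\EE[\tr(\mathfrak{V}-\mathfrak{V}^2)]=\frac{\nu d}{a}\Big\{1-\frac{(\nu+2)(d+2)}{3(a+2)}+\frac{(\nu-1)(d-1)}{3(a-1)}\Big\}=\frac{\nu d(a-\nu)(a-d)}{a(a-1)(a+2)}.
\]
Since $(a-\nu)(a-d)=n(a-1)+(\nu-1)(d-1)$, equation \eqref{eq:Iexp} becomes
\[
\mathcal{I}(\tau_n)=\nu d\Big\{\frac{2(\nu+d+3)}{(n-2)(a+2)}+\frac{a(\nu-1)(d-1)}{n(a-1)(a+2)}\Big\}\leq\frac{\nu d(\nu d+\nu+d+7)}{(n-2)a},
\]
where we used $a^2\leq(a-1)(a+2)$. This proves the second inequality in \eqref{eq:T}, and the third is immediate.

For the first inequality, it suffices to consider smooth $1$-Lipschitz test functions $h$ that are bounded and have bounded derivatives. In whitened coordinates, $|\nabla h|\leq\|\Psi\|_2^{1/2}\|\Sigma\|_2^{1/2}$, and $\nabla f_h=-\int_0^\infty e^{-t}\OU_t\nabla h\,\rd t$ obeys the same bound. Integration by parts then gives
\[
|\tau_n(h)-\gamma(h)|=\Big|\int\rho_n\,\mathcal{A}f_h\,\rd\gamma\Big|=\Big|\int\nabla f_h\cdot\nabla\rho_n\,\rd\gamma\Big|\leq\|\Psi\|_2^{1/2}\|\Sigma\|_2^{1/2}\JJ(\tau_n).
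\]

For the lower bound, Stirling's formula and the expansion of the log-determinant show that $n(\rho_n-1)\to\psi$ locally uniformly, where
\[
\psi(Y)=\tfrac14\tr\{(YY^\top)^2\}-\tfrac12(\nu+d-1)|Y|^2+\text{constant}.
\]
The coefficients of the polynomial $\tr\{(YY^\top)^2\}$ are nonnegative integers with sum $(\nu d)^2$, so the sum of their squares is at least $(\nu d)^2$. The Hermite component of degree four of $\psi$ therefore has $L^2(\gamma)$ norm at least $\nu d/4$, and $\|\OU_1\psi\|_{L^2(\gamma)}\geq e^{-4}\nu d/4$. For a polynomial $P$ of degree at most four, Gaussian hypercontractivity gives $\|P\|_{L^4(\gamma)}\leq9\|P\|_{L^2(\gamma)}$, and hence $\|P\|_{L^2(\gamma)}\leq81\|P\|_{L^1(\gamma)}$ by H\"older's inequality.

The function $h=\OU_1(\operatorname{sign}\OU_1\psi)$ is bounded by $1$ and has Lipschitz constant at most $(e^2-1)^{-1/2}<1/2$. So $h\chi$ is $1$-Lipschitz for every compactly supported $\chi$ with $0\leq\chi\leq1$ and Lipschitz constant at most $1/2$. Use $h\chi$ as a test function, let $n\to\infty$, and then let $\chi\uparrow1$. Since $\OU_1$ is self-adjoint,
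\[
\liminf_{n\to\infty}n\,d_{\mathrm W}(\tau_n,\gamma)\geq\gamma(h\psi)=\|\OU_1\psi\|_{L^1(\gamma)}\geq\frac{\nu d}{324\,e^4}.\qedhere
\]
\end{proof}

\appendix
\section{Technical lemmas}\label{app}

The first lemma says that the mean absolute deviation of a Gaussian quadratic form never exceeds that of a normal variable with the same variance. The proof moves a Fourier integral to a contour of constant phase, a classical device that Tang \cite{Tang} used for sums of exponential variables.

\begin{lemma}\label{lem:quad}
If $B$ is a real symmetric matrix and $Z$ is a standard normal vector, then
\[
\EE[|Z^\top BZ-\tr B|]\leq\frac{2}{\sqrt\pi}\,|B|.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:quad}]
Write $Q=Z^\top BZ-\tr B=\sum_jb_j(\eta_j^2-1)$, where the $b_j$ are the nonzero eigenvalues of $B$ and the $\eta_j$ are independent standard normal variables. Appending $r$ eigenvalues equal to $-\tr B/r$ changes $Q$ by $o(1)$ in $L^2$ and $|B|$ by $o(1)$ as $r\to\infty$. So we may assume that $\sum_jb_j=0$ and $\sum_jb_j^2=1$. In particular, both signs occur among the $b_j$.

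Let $K(z)=-\frac12\sum_j\log(1-2b_jz)$, with the principal branch, and let $M=e^K$. These functions are holomorphic in the upper half-plane and near $0$. We have $K(z)=z^2+O(z^3)$ and $M(\ii t)=\EE[e^{\ii tQ}]$. An integration by parts gives
\begin{equation}\label{eq:fourier}
\EE[|Q|]=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}M(\ii t)}{t^2}\,\rd t=\frac2\pi\operatorname{Im}\int_0^{\ii\infty}\frac{M'(z)}{z}\,\rd z.
\end{equation}

For $z=x+\ii y$ with $y>0$,
\[
\partial_x\operatorname{Im}K(z)=\operatorname{Im}K'(z)=\sum_j\frac{2b_j^2y}{|1-2b_jz|^2}>0.
\]
Moreover, $\operatorname{Im}K(x+\ii y)$ has a positive limit as $x\to+\infty$ and a negative limit as $x\to-\infty$. So for each $y>0$ there is exactly one point $z(y)=x(y)+\ii y$ at which $K$ is real, and it depends smoothly on $y$. Near the origin, $y^{-1}\operatorname{Im}K(z)=2x+O(|z|^2)$ is real analytic. By the implicit function theorem, the curve extends smoothly to $z(0)=0$. Along the curve, $K$ is real, its derivative does not vanish for $y>0$, and it tends to $-\infty$ because $|z(y)|\to\infty$. We can therefore parametrize the curve by $w\in(0,\infty)$ in such a way that $K(z)=-w^2$.

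The function $M'(z)/z$ is holomorphic at $0$ and is $O(|z|^{-3})$ at infinity in the upper half-plane. By Cauchy's theorem, the path in \eqref{eq:fourier} may be replaced by this curve, and so
\[
\EE[|Q|]=\frac4\pi\int_0^\infty\frac{wy}{|z|^2}\,e^{-w^2}\,\rd w.
\]
Since $\sum_jb_j=0$,
\[
K(z)=\sum_j2b_j^2z^2\int_0^1\frac{t\,\rd t}{1-2b_jtz}.
\]
The distance from $1$ to the line $\R z$ is $y/|z|$. Hence $w^2=|K(z)|\leq|z|^3/y\leq|z|^4/y^2$, that is, $wy/|z|^2\leq1$. It follows that $\EE[|Q|]\leq(4/\pi)\int_0^\infty e^{-w^2}\rd w=2/\sqrt\pi$.
\end{proof}

The second lemma is a weighted estimate on the sphere. It relies on the bound
\begin{equation}\label{eq:beurling}
\|\mathcal{B}G\|_{L^r(\C)}\leq2(r-1)\|G\|_{L^r(\C)},\quad2\leq r<\infty,\qquad
\mathcal{B}G(z)=-\frac1\pi\,\mathrm{p.v.}\!\int_\C\frac{G(v)}{(v-z)^2}\,\rd A(v),
\end{equation}
for the Beurling--Ahlfors transform of complex-valued functions, where $\rd A$ is planar Lebesgue measure. This bound is due to Volberg and Nazarov \cite{VN}; see also \cite{BM}. It extends to $\C^q$-valued functions with the same constant. To see this, apply it to $\sum_j\eta_jG_j$, where the $\eta_j$ are independent standard complex normal variables, and take expectations of the $r$th powers.

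\begin{lemma}\label{lem:sphere}
Let $0<\delta\leq1/8$ and $p\geq2$. Let $G:\Sph\to\R^q$ be smooth with $|G|\leq1$, and let $\mathcal{T}G$ be defined through \eqref{eq:Tdef}. For every smooth $w:\Sph\to[0,\infty)$,
\[
\int_{\Sph}(\mathcal{T}G)^p\,w\,\rd\sigma\leq4.1\,(2.1p)^p\int_{\Sph}\big(w+\delta|\nabla_{\Sph}w|\big)\,\rd\sigma.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:sphere}]
Let $U\subset U'$ be concentric open caps of geodesic radii $\delta$ and $2\delta$. Then $\sigma(U)=4\pi\sin^2(\delta/2)$ and $\sigma(U')=4\pi\sin^2\delta$. Put $c_0=\tan\delta/\sin(\delta/2)$, so that $2\leq c_0\leq2.02$.

We first estimate $\mathcal{T}G$ on $U$. By rotation, assume that the center of $U$ is $e_0$, and use the stereographic coordinate $z=\tan(\theta/2)e^{\ii\varphi}$. Let $r_1=\tan(\delta/2)$ and $r_3=\tan(3\delta/2)$. Then $U=\{|z|<r_1\}$, $U'=\{|z|<\tan\delta\}$ and $\rd\sigma\leq4\,\rd A$. The map $\Theta_z(\xi)=(\xi+z)/(1-\bar z\xi)$ is a rotation of the sphere that sends $0$ to $z$. Since $\rd\log\tan(\theta/2)=\rd\theta/\sin\theta$,
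\[
\mathcal{T}G(z)=\Big|\frac1{2\pi}\,\mathrm{p.v.}\!\int_{|\xi|<r_1}\frac{G(\Theta_z(\xi))}{\xi^2}\,\rd A(\xi)\Big|.
\]
We have $\Theta_z(\xi)-z=\xi(1+|z|^2)/(1-\bar z\xi)$ and $\Theta_z'(\xi)=(1+|z|^2)/(1-\bar z\xi)^2$. A conformal change of variable preserves principal values, so the substitution $v=\Theta_z(\xi)$ gives
\[
-\frac12\mathcal{B}(G\ind_{U'})(z)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\Theta_z^{-1}(U')}\frac{G(\Theta_z(\xi))}{\xi^2(1-z\bar\xi)^2}\,\rd A(\xi).
\]
For $z\in U$, the triangle inequality on the sphere gives $\{|\xi|<r_1\}\subset\Theta_z^{-1}(U')\subset\{|\xi|<r_3\}$. We also have $r_3/r_1\leq3.04$ and $r_1r_3\leq0.012$, and hence $|(1-z\bar\xi)^{-2}-1|\leq3r_1|\xi|$ for $|\xi|<r_3$. Comparing the last two displays, we obtain on $U$
\[
\mathcal{T}G\leq\tfrac12|\mathcal{B}(G\ind_{U'})|+\log(r_3/r_1)+3r_1r_3\leq\tfrac12|\mathcal{B}(G\ind_{U'})|+1.2.
\]
Apply \eqref{eq:beurling} with $r=2p$, and note that $4A(U')/\sigma(U)=c_0^2$. This gives
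\begin{equation}\label{eq:cap}
\Big\{\frac1{\sigma(U)}\int_U(\mathcal{T}G)^{2p}\,\rd\sigma\Big\}^{1/(2p)}\leq(2p-1)c_0^{1/p}+1.2\leq2.1\,p\,c_0^{1/p}.
\end{equation}

We next estimate $w$ on $U$. Let $\chi$ equal $1$ on $U$, vanish outside $U'$, and interpolate linearly in the geodesic distance between them, so that $|\nabla_{\Sph}\chi|\leq1/\delta$. By the spherical isoperimetric inequality, a set $E\subset U'$ has squared perimeter at least $\sigma(E)\{4\pi-\sigma(E)\}\geq4\pi\cos^2\delta\;\sigma(E)$. Minkowski's inequality and the coarea formula then give
\[
\|w\|_{L^2(U)}\leq\int_0^\infty\sigma(\chi w>t)^{1/2}\,\rd t
\leq\frac{\int|\nabla_{\Sph}(\chi w)|\,\rd\sigma}{2\sqrt\pi\cos\delta}
\leq\frac{1}{2\sqrt\pi\,\delta\cos\delta}\int_{U'}\big(w+\delta|\nabla_{\Sph}w|\big)\,\rd\sigma.
\]
Combining this with \eqref{eq:cap} through the Cauchy--Schwarz inequality yields
\[
\int_U(\mathcal{T}G)^pw\,\rd\sigma\leq\frac{c_0\,(2.1p)^p\,\sigma(U)^{1/2}}{2\sqrt\pi\,\delta\cos\delta}\int_{U'}\big(w+\delta|\nabla_{\Sph}w|\big)\,\rd\sigma.
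\]
Finally, integrate over the common center of $U$ and $U'$. The two integrals become $\sigma(U)$ and $\sigma(U')$ times the corresponding integrals over $\Sph$. Since
\[
\frac{\sigma(U')}{2\sqrt\pi\,\delta\cos\delta\;\sigma(U)^{1/2}}=\frac{\sin\delta}{\delta}\,c_0\leq c_0
\]
and $c_0^2\leq4.1$, the lemma follows.
\end{proof}

\end{document}
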